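# Facility Location in Randomly Evolving Metrics: Tight Bounds Against the Optimal Online Policy

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Dynamic Facility Location, the metric on $m$ facilities and $n$ clients changes in every round, and each reassignment of a client incurs a fixed switching cost. We study the problem when the metrics and opening costs are generated by a random process that does not react to the algorithm. The process may have arbitrary correlations across clients and across time. In each round, the algorithm receives $K\ge1$ scenarios sampled from the conditional distribution of the future, and it is compared with the optimal online policy for the process. We prove that the best ratio achievable with this access is $\Theta(1+\sqrt{\log m/K})$, for every number of clients. The upper bound is attained by a randomized algorithm whose running time is polynomial, also in the number of rounds. In particular, a simulator for the process yields a polynomial-time constant-factor approximation of the optimal online policy, using $O(\log m)$ scenarios per round. The proof rests on an online reduction, with constant loss, from the problem with $n$ clients to $n$ separate one-client problems. Without scenarios, the same reduction gives the optimal randomized competitive ratio $O(\log m)$ against an oblivious adversary.

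**Keywords:** dynamic facility location; multistage stochastic optimization; online algorithms; randomized rounding

## 1. Introduction

Facility Location asks for a set of open facilities and an assignment of clients to them that minimize the sum of opening and connection costs. Eisenstat et al. [1] introduced a dynamic version to describe groups in networks that change over time. Here every round has its own metric, a facility is paid for in each round in which it is open, and a client pays whenever it changes facility.

Fotakis et al. [2] studied the online version, ODFL, in which the metrics are revealed one at a time. They gave a competitive ratio of $O(\log m+\log n)$ and a randomized lower bound of $\Omega(\log m)$. They also asked what can be achieved when the positions are drawn from a known distribution. The question is natural, since the motion of commuters or mobile devices is uncertain but can often be simulated.

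Knowing the distribution does not help against the offline optimum, because the logarithmic lower bound persists even for independent and identically distributed rounds. The appropriate benchmark is therefore the best online policy for the distribution. The dynamic program for this policy has $m^n$ states for every history, and the number of histories can grow exponentially with time. We show that a few sampled futures per round nevertheless suffice to approximate it within a constant factor. We also determine the optimal ratio for every number of samples.

**Model.** We are given a set $F$ of $m\ge2$ facilities, a set $C$ of $n$ clients, and a switching cost $g>0$. An *input* is a sequence $\sigma=(d_t,f_t)_{t=1}^T$. Here $d_t$ is a metric on $F\cup C$, with zero distances allowed, and $f_t(i)\ge0$ is the opening cost of facility $i$ in round $t$. In [2], all opening costs are equal. After seeing $(d_t,f_t)$, the algorithm chooses an assignment $\phi_t:C\to F$. The solution $\phi$ costs

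$$\mathrm{cost}(\phi)=\sum_{t=1}^T\Big(\sum_{i\in\phi_t(C)}f_t(i)+\sum_{j\in C}d_t(\phi_t(j),j)+g\,\big|\{j:\phi_t(j)\ne\phi_{t-1}(j)\}\big|\Big),$$

where every client counts as switching in round 1. We write $\mathrm{OPT}(\sigma)$ for the minimum cost.

A *process* is a sequence of random states $\xi_1,\dots,\xi_T$ with an arbitrary joint distribution, unaffected by the algorithm. The state $\xi_t$ contains $(d_t,f_t)$ and may contain side information. A *policy* chooses $\phi_t$ as a function of $\xi_1,\dots,\xi_t$. We write $\mathrm{OPT}_{\rm on}$ for the infimum of the expected cost over all policies, with no limit on computation. Randomization does not lower this infimum.

Our algorithm is given neither the distribution nor the side information. Instead, in round $t$ it receives $K$ *scenarios*. These are inputs drawn independently, with fresh randomness, from a distribution determined by $\xi_1,\dots,\xi_t$. The scenarios are *exact* if this distribution is the conditional law of $\sigma$ given $\xi_1,\dots,\xi_t$. They are *accurate* if it is always within total variation distance $1/4$ of that law. Running times count an arithmetic operation or a draw from a uniform or exponential distribution as one step.

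**Related work.** For the offline problem, Eisenstat et al. [1] gave an $O(\log nT)$-approximation, and An et al. [3] gave a 14-approximation. The online algorithm of [2] builds on the regularization method of Buchbinder et al. [4]. We know of no earlier polynomial-time algorithm with a sublogarithmic guarantee for general stochastic inputs. Some constant loss is unavoidable unless P = NP, since a single round already contains metric Facility Location [5].

Comparison with the optimal online policy is classical in paging [6–8]. Coester and Tudose [9] recently computed near-optimal policies for metrical task systems with independent or Markov requests. Their running time is polynomial in the number of configurations, which is $m^n$ for ODFL. Multistage stochastic facility location has been studied in the black-box model [10,11], for a different objective and in time that is polynomial for a constant number of stages. Cetin et al. [12] handle long horizons and general correlations for packing problems, with additive error $\varepsilon T$.

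We use several known ideas. The one-round version of our one-client problem is closely related to the radii of Mettu and Plaxton [13]. Our phases follow the marking technique for uniform task systems [14], and our weight updates follow [15,16]. Selecting a random iterate is an online-to-batch conversion [17]. The principle that it suffices to outlast the optimal policy with constant probability comes from Lund et al. [7]. Our rounding uses exponential clocks [18], and its second half adapts the connection paths of An et al. [3].

## 2. Results

We begin with two lower bounds. The first justifies the benchmark, and the second limits the value of $K$ scenarios.

**Theorem 1.** *The following hold for all $m\ge2$ and $n,K\ge1$, even with zero opening costs.*

*(a) There is a process with independent and identically distributed rounds for which $\mathrm{OPT}_{\rm on}=\Omega(\log m)\cdot\mathbb E[\mathrm{OPT}(\sigma)]$.*

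*(b) For every randomized online algorithm that sees only the input and $K$ exact scenarios per round, there is a process without side information on which its expected cost is $\Omega(1+\sqrt{\log m/K})\cdot\mathrm{OPT}_{\rm on}$.*

Our main result matches the second bound.

**Theorem 2.** *There is a randomized online algorithm that, for every process and with $K\ge1$ accurate scenarios per round, has expected cost*
$$O\big(1+\sqrt{\log m/K}\big)\cdot\mathrm{OPT}_{\rm on}.$$
*Its expected running time is polynomial in $m,n,T$ and $K$.*

Thus one scenario per round already gives ratio $O(\sqrt{\log m})$. If the states are observable and the distribution can be sampled, the algorithm can generate its own scenarios. Taking $K=\lceil\ln m\rceil$ gives the following answer to the question of [2].

**Corollary 1.** *Suppose the states are observed and a polynomial-time simulator samples the next state given any history. Then the optimal online policy can be approximated within an absolute constant factor in expected polynomial time.*

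Our approach also gives a worst-case bound, which matches the lower bound of [2] and protects against wrong scenarios.

**Theorem 3.** *There is a randomized online algorithm that uses no scenarios and has expected cost $O(\log m)\cdot\mathrm{OPT}(\sigma)$ on every fixed input $\sigma$. Moreover, a single algorithm achieves this bound with arbitrary scenarios and the bound of Theorem 2 with accurate scenarios. Both run in expected polynomial time.*

The main difficulty is that clients interact through the opening costs. We remove this interaction by letting each client choose a facility together with an imaginary crowd that shares its cost.

**Definition 1.** A *proposal* is a probability distribution $q$ on $F\times C$. Its *service cost* for client $j$ in round $t$ is

$$\mathrm{serv}_j^t(q)=\sum_{i,v}q(i,v)\big(d_t(j,i)+d_t(i,v)\big)+\sum_i f_t(i)\max_v q(i,v).$$

For a sequence $q=(q^t)_{t=1}^T$ of proposals, with $q^0=0$, let

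$$\mathrm{cost}_j(q)=\sum_{t=1}^T\Big(\mathrm{serv}^t_j(q^t)+g\,\|q^t-q^{t-1}\|_1\Big).$$

We call the second term the *movement cost*.

For example, the uniform proposal on $\{i\}\times B$ pays the distance from $j$ to $i$, the average distance from $B$ to $i$, and the share $f_t(i)/|B|$. The members of $B$ need not agree with this proposal, so the problems of different clients are entirely separate. Our solution has three parts.

1. **Algorithm 1 (Marking algorithm)** computes a reference distribution $\pi^t$ in each round. Every solution can be converted, with constant loss, into proposals whose relative entropy from $\pi^t$ is $O(\log m)$.
2. **Algorithm 2 (Rehearsal algorithm)** runs separately for each client. It uses the scenarios to compete with all such proposals.
3. **Algorithm 3 (Rounding algorithm)** converts arbitrary, possibly conflicting, proposals into one assignment, with constant loss.

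**Organization.** Section 3 proves the lower bounds. Sections 4, 5 and 6 analyze the three algorithms. Theorems 2 and 3 are proved at the end of Section 6.

## 3. Lower Bounds

In both constructions, $g=1$ and opening is free. All clients stay at the point 0 of the real line, and each facility is at 0 or at 1. If the facility used by a client in round $t$ is at 1 in round $t+1$, then the client pays at least 1 in round $t+1$, whether it switches or not.

**Proof of Theorem 1.** (a) We may assume $m\ge4$. In every round, place each facility independently and uniformly at 0 or 1. Every policy has expected cost at least $nT/2$.

Let $L=\lfloor\frac12\log_2m\rfloor$, let $T$ be a multiple of $L$, and divide time into blocks of $L$ rounds. The probability that no facility stays at 0 throughout a block is $(1-2^{-L})^m\le e^{-\sqrt m}$. An offline solution that uses the best facility of each block pays at most $n(1+Le^{-\sqrt m})\le2n$ per block in expectation. The ratio is at least $L/4$.

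(b) Let $L=\lfloor\sqrt{(\log_2m-1)/(2K)}\rfloor$. The algorithm is itself a randomized policy, so its ratio is at least 1. We may therefore assume $L\ge2$, and we set $T=L$.

For each $i^*\in F$, define a process as follows. All facilities start at 0, and $i^*$ stays there. In each later round, every other facility that is still at 0 moves permanently to 1 with probability $1/2$, independently. For this process, $\mathrm{OPT}_{\rm on}=n$.

Choose $i^*$ uniformly at random. To generate the real input and the $KL$ scenarios, give each facility $L(KL+1)$ coins, one for each round of each of these sequences, where heads means staying. What the algorithm sees is a fixed function of the coins. Let $P_0$ be the law under which all coins are fair. Given $i^*=i$, the coins have law $P_0$ conditioned on all coins of $i$ being heads. This event has probability $p=2^{-L(KL+1)}\ge2/m$. Hence, for each client $j$ and round $t$,

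$$\Pr[\phi_t(j)=i^*]\le\frac1m\sum_i\frac{P_0[\phi_t(j)=i]}{p}=\frac1{mp}\le\frac12.$$

If $\phi_t(j)\ne i^*$ and $t<L$, then $\phi_t(j)$ is at 1 in the next round with conditional probability at least $1/2$. The expected cost is therefore at least $n(L-1)/4$. Some fixed $i^*$ attains this bound. $\square$

An additive constant in the guarantee would not avoid (b). One can repeat the construction independently, with each new $i^*$ given as side information at the start of its block. The argument then applies to every block.

## 4. The Marking Algorithm

Write $\mathrm{KL}(q\|w)=\sum_e q(e)\ln(q(e)/w(e))$ for relative entropy, and put $H=6\ln m$. In this section we prove the following theorem.

**Theorem 4.** *Algorithm 1 computes online positive distributions $\pi^t$ on $F\times C$ with the following property. Every solution $\phi$ has associated proposals $q_j^t$, depending only on the input and on $\phi$ up to round $t$, such that*
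$$\mathrm{KL}(q^t_j\|\pi^t)\le H\ \text{ for all }j,t,\qquad\text{and}\qquad\sum_j\mathrm{cost}_j(q_j)\le81\,\mathrm{cost}(\phi).$$

The obvious proposal for a client is its facility together with its cluster under $\phi$. A small cluster, however, can have relative entropy close to $\ln n$ from the uniform distribution. We therefore maintain $m$ groups of clients. Members of moderately sized groups receive enough weight under $\pi^t$. A member of a very large group will be replaced by the whole group.

Let $\bar d_t(i,v)=d_t(i,v)-\min_{i'}d_t(i',v)$, and let

$$U_v(s,t)=\Big\{i\in F:\sum_{r=s}^t\bar d_r(i,v)\le g\Big\}.$$

The set $U_v(t,t)$ is never empty. The time of each client is divided into *phases*, and each phase is divided into *periods*.

> **Algorithm 1** The marking algorithm
>
> **Initialization:** For each client $v$, set the phase start $s_v$ and the period start $s'_v$ to 1.
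>
> **At each round $t$:**
> 1. If $t\ge2$, do the following for each $v$. If $U_v(s_v,t)=\emptyset$, set $s_v=s'_v=t$. Otherwise, if $U_v(s_v,t)\ne U_v(s_v,t-1)$, set $s'_v=t$.
> 2. For each $b\in F$, form the group $G_b^t=\{v:b\in U_v(s'_v,t)\}$.
> 3. Let $\pi^t$ be the law of the following pair $(i,v)$. Choose $i\in F$ uniformly. Independently, choose $b$ uniformly among the facilities with $G_b^t\neq\emptyset$, and then choose $v\in G_b^t$ uniformly.

During a period, $U_v(s_v,t)$ is a fixed nonempty set. We call its first element the *anchor* of $v$. The client belongs to the group of its anchor throughout the period. Thus $\pi^t$ is positive, and

$$\pi^t(i,v)\ge\frac1{m^2|G_b^t|}\qquad\text{whenever }v\in G_b^t.\tag{1}$$

Fix a solution $\phi$. Let $c_v$ be the connection and switching cost of client $v$ under $\phi$, and let $c=\sum_vc_v\le\mathrm{cost}(\phi)$. With $G_b^0=\emptyset$, put

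$$\Gamma_t=\sum_b\sum_{v\in G_b^t}d_t(b,v),\qquad \Xi_t=\sum_b|G_b^t\,\triangle\,G_b^{t-1}|.$$

**Lemma 1.** *We have $\sum_t\Gamma_t\le3m^2c$ and $g\sum_t\Xi_t\le4m^2c$.*

**Proof.** Over a completed phase of $v$ together with the following round, every facility accumulates distance more than $g$ from $v$. So $\phi$ either switches $v$ within this interval or pays more than $g$ to connect it. Each round lies in at most two such intervals, and the initial switch pays for the last phase. Hence $v$ has at most $2c_v/g$ phases. A phase has at most $m$ periods, so there are at most $2mc/g$ periods in total.

In each period, $v$ belongs to $G_b^t$ during a prefix of the period. This prefix accounts for at most two changes of membership, and the values $\bar d_t(b,v)$ sum to at most $g$ over it. Summing over the $m$ facilities gives the second bound and a contribution of $2m^2c$ to the first. Replacing $\bar d_t$ by $d_t$ adds at most $mc$. $\square$

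Next we assign to each client a *host* $b_t(v)\in F$. In each period, let $b_t(v)=\phi_t(v)$ until the first round in which $v\notin G^t_{\phi_t(v)}$. From that round to the end of the period, let $b_t(v)$ be the anchor. Then $v\in G^t_{b_t(v)}$ in every round. Let $N_t$ be the number of clients whose pair $(\phi_t(v),b_t(v))$ changes in round $t$, with $N_1=n$.

**Lemma 2.** *We have $\sum_{t,v}d_t(b_t(v),v)\le2c$ and $g\sum_tN_t\le3c$.*

**Proof.** Call a period exceptional if $v\notin G^t_{\phi_t(v)}$ in one of its rounds. In such a period, $\phi$ either switches $v$ or pays more than $g$ to connect it. So $v$ has at most $c_v/g$ exceptional periods.

For the anchor $a$, we have $d_t(a,v)\le\bar d_t(a,v)+d_t(\phi_t(v),v)$. Compared with $\phi$, each exceptional period therefore adds at most $g$ to the distances. It also adds at most two changes. $\square$

**Proof of Theorem 4.** For $G\subseteq C$, $\kappa>0$ and $v\in C$, define a distribution on $C$ by

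$$\rho(G,\kappa,v)=\frac{\mathbf 1_G}{\max(|G|,\kappa)}+\Big(1-\frac{|G|}{\max(|G|,\kappa)}\Big)\mathbf 1_{\{v\}}.$$

Consider a nonempty cluster $S=\phi_t^{-1}(i)$ of size $k$. Put

$$p_v^t=\rho\big(G^t_{b_t(v)},\,m^3k,\,v\big)\quad(v\in S),\qquad Y_i^t=\sum_{v\in S}p_v^t.$$

For an empty cluster, put $Y_i^t=0$. Every $j\in S$ receives the proposal supported on $\{i\}\times C$ with $q_j^t(i,\cdot)=Y_i^t/k$.

*Relative entropy.* By (1), the first terms of the distributions $p_v^t$ together contribute at most $m^2\pi^t(i,u)$ to $q^t_j(i,u)$. The second terms contribute only if $u\in S$ and $|G^t_{b_t(u)}|<m^3k$. In that case they contribute at most $1/k\le m^5\pi^t(i,u)$. Thus $q_j^t\le m^6\pi^t$ pointwise, which gives $\mathrm{KL}(q_j^t\|\pi^t)\le H$.

*Service cost.* Every entry of $q_j^t$ is at most $2/k$, so the members of $S$ together pay at most $2f_t(i)$ for opening. By the triangle inequality,

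$$\sum_up_v^t(u)\,d_t(i,u)\le d_t(i,v)+d_t(v,b_t(v))+\frac{\Gamma_t}{m^3k}.$$

We sum over $v\in S$, over the at most $m$ clusters, and over time. By Lemmas 1 and 2, the total service cost is at most $2\,\mathrm{cost}(\phi)+2c+3c\le7\,\mathrm{cost}(\phi)$.

*Movement cost.* We first show that

$$\|\rho(G,\kappa,v)-\rho(G',\kappa',v)\|_1\le\frac{4|G\triangle G'|+2|\kappa-\kappa'|}{\max(\kappa,\kappa')}.\tag{2}$$

Let $\mu=\max(|G|,\kappa)$ and $\mu'=\max(|G'|,\kappa')$, and assume $\mu\le\mu'$. The first terms differ in norm by at most $(|G\triangle G'|+\mu'-\mu)/\mu'$, and $\mu'-\mu\le|G\triangle G'|+|\kappa-\kappa'|$. The second terms differ by no more than the first terms do. This proves (2).

Fix $t\ge2$, and let $k_i,k_i'$ be the sizes of cluster $i$ in rounds $t-1$ and $t$. A client whose pair changes contributes at most 2 to $\sum_i\|Y_i^t-Y_i^{t-1}\|_1$. By (2), the other clients of cluster $i$ together contribute at most $4\Xi_t/m^3+2|k_i-k_i'|$. Since $\sum_i|k_i-k'_i|\le2N_t$, we get

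$$\sum_i\|Y_i^t-Y_i^{t-1}\|_1\le6N_t+4\Xi_t/m^2.$$

The proposal of a client that stays in cluster $i$ moves by at most $2\|Y_i^t-Y_i^{t-1}\|_1/\max(k_i,k_i')$. The proposal of a client that switches moves by at most 2. So the total movement in round $t$ is at most $14N_t+8\Xi_t/m^2$, and this bound also holds for $t=1$. By Lemmas 1 and 2, the movement cost is at most $42c+32c=74c$. Adding the service cost completes the proof. $\square$

## 5. The Rehearsal Algorithm

Throughout this section we fix a client $j$. We use the parameters

$$L=\big\lceil\sqrt{H/K}\,\big\rceil,\qquad M=KL,\qquad R=32L.$$

**Theorem 5.** *Let $q=(q^t)$ be a sequence of proposals such that $q^t$ is determined by $\xi_1,\dots,\xi_t$ and $\mathrm{KL}(q^t\|\pi^t)\le H$ for all $t$. With $K$ accurate scenarios per round, the proposals $\hat q$ of Algorithm 2 satisfy*
$$\mathbb E[\mathrm{cost}_j(\hat q)]\le(1+5200L)\,\mathbb E[\mathrm{cost}_j(q)].$$

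We first describe when a distribution should be abandoned. For an input $\sigma$ and rounds $s\le t$, let

$$D_{s,t}(i,v)=\sum_{r=s}^t\big(d_r(j,i)+d_r(i,v)\big),\qquad\Phi_{s,t}(i)=\sum_{r=s}^tf_r(i).$$

Let $w$ be a positive distribution on $F\times C$. For each $i$, order the clients by decreasing $w(i,v)$, breaking ties in a fixed way. A pair $(i,v)$ is *expired* if $D_{s,t}(i,v)>g$, or if $v$ is among the first $\lfloor\Phi_{s,t}(i)/g\rfloor$ clients in the order for $i$. We denote the set of expired pairs by $X_{s,t}(w)$. For fixed $s$ and $w$, this set grows with $t$.

The next two lemmas show that expired mass is costly for every sequence of proposals, while unexpired mass is cheap to use.

**Lemma 3.** *For every $w$, any sequence $q$ of proposals costs at least $g\cdot q^s(X_{s,t}(w))$ in rounds $s,\dots,t$.*

**Proof.** Write $X=X_{s,t}(w)$, and let $\bar q$ be the pointwise minimum of $q^s,\dots,q^t$. The movement cost is at least $g\|q^s-\bar q\|_1\ge g\,(q^s(X)-\bar q(X))$. The service cost is at least

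$$\sum_{i,v}D_{s,t}(i,v)\,\bar q(i,v)+\sum_i\Phi_{s,t}(i)\max_v\bar q(i,v)\ \ge\ g\,\bar q(X),$$

where the two sums pay for the two kinds of expired pairs. $\square$

**Lemma 4.** *Fix $s$ and $w$. Let $I\subseteq\{s,\dots,T\}$ be an interval such that $w(X_{s,t}(w))\le1/2$ for all $t\in I$. Proposing $w$ conditioned on the unexpired pairs in each round of $I$ costs at most $8g$, including the movement into the first round.*

**Proof.** The first move costs at most $2g$. When the unexpired mass drops from $a$ to $a'\ge1/2$, the proposal moves by $2(a-a')/a\le4(a-a')$. So the later moves cost at most $2g$ in total.

A pair $(i,v)$ receives mass at most $2w(i,v)$, and only while $D_{s,t}(i,v)\le g$. So the distance terms sum to at most $2g$.

Finally, let $\psi_i(y)$ be the $(\lfloor y/g\rfloor+1)$-st largest entry of $w(i,\cdot)$, or 0 if there is no such entry. The opening term for $i$ in round $t$ is at most $2f_t(i)\,\psi_i(\Phi_{s,t}(i))$. Since $\psi_i$ is nonincreasing, these terms sum over time to at most

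$$2\int_0^\infty\psi_i(y)\,dy=2g\sum_vw(i,v).$$

Their sum over $i$ is at most $2g$. $\square$

The following procedure can be run on the real input or on a scenario.

> **Procedure** $\mathrm{Track}(w,\sigma,s)$
>
> For $t=s,\dots,T$, repeat the following *update* as long as $w(X_{s,t}(w))>1/2$: divide the weights of the pairs in $X_{s,t}(w)$ by 3, and renormalize $w$.
>
> Stop immediately after the $R$-th update. In that case, the run is *exhausted* in the current round. Return the final $w$.

We say that a run *fails* for a proposal $z$ if it is exhausted and each of the $R$ sets $X$ used in its updates satisfies $z(X)\le1/4$.

**Lemma 5.** *If a run from $w$ fails for $z$ and returns $w'$, then $\mathrm{KL}(z\|w')\le\mathrm{KL}(z\|w)-R/8$.*

**Proof.** An update of the current weights $w$ with a set $X$ changes the relative entropy by

$$z(X)\ln3+\ln\Big(1-\tfrac23w(X)\Big)\le\tfrac14\ln3+\ln\tfrac23<-\tfrac18.\qquad\square$$

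The algorithm works in epochs. It spends the first $L$ rounds of an epoch collecting scenarios and running Track on them. Each failure on a scenario brings the weights much closer to the unknown proposal $q^s$, so failures must be infrequent. A *greedy* proposal in round $t$ is a minimizer of $\mathrm{serv}^t_j$, which can be found by linear programming.

> **Algorithm 2** The rehearsal algorithm (one epoch, starting in round $s$)
>
> 1. Make greedy proposals in rounds $s,\dots,s+L-1$. Let $\sigma_1,\dots,\sigma_M$ be the scenarios received in these rounds, in order.
> 2. Set $w_1=\pi^s$ and $w_{r+1}=\frac12\big(w_r+\mathrm{Track}(w_r,\sigma_r,s)\big)$ for $r=1,\dots,M$.
> 3. Choose $r^*\in\{1,\dots,M\}$ uniformly. Start $\mathrm{Track}(w_{r^*},\sigma,s)$ on the real input and process the $L$ rounds already seen. If the run is exhausted, end the epoch.
> 4. In each later round, advance the run through that round. If it is exhausted, make a greedy proposal and end the epoch. Otherwise, propose its current $w$ conditioned on the unexpired pairs.
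>
> The first epoch starts in round 1, and each further epoch starts in the round after the previous one ends. Round $T$ ends the last epoch.

Fix $q$ as in Theorem 5. Call an epoch *paid* if it is the last one, or if $q$ costs at least $g/4$ during it.

**Lemma 6.** *Given that an epoch starts in round $s$, it is paid with probability at least $1/4$.*

**Proof.** We may assume $s+L-1\le T$, since otherwise the epoch is the last one. Put $z=q^s$, and let $B$ be the number of runs in Step 2 that fail for $z$. For any two positive distributions $w,w'$,

$$\mathrm{KL}\big(z\,\|\,\tfrac12(w+w')\big)\le\min\{\mathrm{KL}(z\|w),\mathrm{KL}(z\|w')\}+\ln2.$$

Together with Lemma 5, this gives

$$0\le\mathrm{KL}(z\|w_{M+1})\le H+M\ln2-4LB.$$

Since $H\le KL^2=ML$, we have $B\le M/2$ for every outcome.

Suppose $\sigma_r$ is received in round $t\ge s$. Condition on $\xi_1,\dots,\xi_t$, on all earlier scenarios, and on the random choices of earlier epochs. This fixes whether an epoch starts at $s$. If one does, it also fixes $z$ and $w_r$, and hence the set of inputs on which $\mathrm{Track}(w_r,\cdot,s)$ fails for $z$.

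Scenarios use fresh randomness, so the conditional law of $\sigma$ is still its law given $\xi_1,\dots,\xi_t$. By accuracy, the probability of failure on $\sigma$ exceeds the probability of failure on $\sigma_r$ by at most $1/4$. We average over the conditioning and over the independent index $r^*$. Given that an epoch starts at $s$, the real run fails with probability at most $1/2+1/4$.

Suppose the real run does not fail. If it is never exhausted, the epoch is the last one. Otherwise, it used a set $X_{s,t}(w)$ with $t$ in the epoch and $q^s(X_{s,t}(w))>1/4$. The epoch is then paid by Lemma 3. $\square$

**Proof of Theorem 5.** Since $\mathrm{cost}_j(q)\ge g$, the number of paid epochs is at most $1+4\,\mathrm{cost}_j(q)/g\le5\,\mathrm{cost}_j(q)/g$. Summing Lemma 6 over $s$ shows that the expected number of epochs is at most $20\,\mathbb E[\mathrm{cost}_j(q)]/g$.

In a greedy round, the service cost is at most that of $q$. An epoch has at most $L+1$ greedy rounds, each with movement cost at most $2g$. Its other rounds form at most $R$ intervals with fixed $w$, and Lemma 4 applies to each of them. Apart from greedy service costs, an epoch therefore costs at most $2(L+1)g+8Rg\le260Lg$. The theorem follows. $\square$

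## 6. The Rounding Algorithm

It remains to reconcile the proposals of different clients. We do this with a random map from proposals to assignments, which is sampled once and applied in every round.

**Theorem 6.** *For every input and all sequences of proposals $(q_j)_{j\in C}$ chosen independently of its randomness, Algorithm 3 produces online a solution $\phi$ with*
$$\mathbb E[\mathrm{cost}(\phi)]\le30\sum_j\mathrm{cost}_j(q_j),$$
*where the expectation is over that randomness.*

We fix a round and omit its index. Define

$$Q(i,v)=\sum_jq_j(i,v),\qquad A(u,v)=\sum_iq_u(i,v),\qquad\lambda_v=\sum_iQ(i,v)=\sum_uA(u,v).$$

The *load* $\lambda_v$ measures how much the proposals rely on $v$. Each client first walks to a client of large load. These clients then choose facilities using the weights $Q$.

> **Algorithm 3** The rounding algorithm
>
> **Initialization:** Sample the following independently.
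> - A threshold $\beta$, uniform in $[1/4,1/2]$.
> - Exponential variables $Z_{r,v}$ of rate 1, for $r\ge1$ and $v\in C$.
> - A Poisson process of unit intensity on $\Omega\times[0,\infty)$, where $\Omega=F\times[0,n]$ carries the product of counting and Lebesgue measure. A point $(\omega,\tau)$ has *time* $\tau$ and is marked with an independent uniformly random ordering of $C$.
>
> **At each round:**
> 1. Call $v$ *heavy* if $\lambda_v>\beta$. Let $x(i,v)=Q(i,v)$ for heavy $v$, and $x(i,v)=0$ otherwise.
> 2. The *walk* of client $j$ starts at $u_0=j$ and moves to $u_r=\arg\min_vZ_{r,v}/A(u_{r-1},v)$. It ends at the first heavy $u_r$ with $r\ge1$. Denote this client by $h(j)$.
> 3. A client $v$ is *incident* to $\omega=(i,\theta)$, and to the points $(\omega,\tau)$, if $\theta<x(i,v)$. The *leader* of a point is the first incident client in its ordering.
> 4. The *chain* of a heavy client $v$ starts at $v_0=v$. Let $p_a$ be the earliest point incident to $v_a$, let $\tau_a$ be its time, and let $v_{a+1}$ be its leader. If $v_{a+1}$ has an incident point before time $\tau_a-3$, continue with $p_{a+1}$. Otherwise stop, and let $\chi(v)$ be the facility of $p_a$.
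> 5. Assign $j$ to $\chi(h(j))$.

Chains are finite because their times decrease by more than 3 at each step. Given $\beta$, the walks are independent of the chains. The next two lemmas hold for every fixed $\beta$.

**Lemma 7.** *Summed over all walks, the expected number of steps leaving any client is at most 2, and the expected number of steps entering a client $v$ is at most $2\lambda_v$.*

**Proof.** We show by induction that the expected number of walks taking their $(r+1)$-st step from a given client is at most $2^{-r}$. For $r=0$, there is exactly one such walk. Each step uses new clocks, so it goes from $u$ to $v$ with probability $A(u,v)$. Hence at most $2^{-r}\sum_uA(u,v)=2^{-r}\lambda_v$ walks enter $v$ at step $r+1$ in expectation. They continue only if $\lambda_v\le\beta\le1/2$, which completes the induction. Summing over $r$ gives both claims. $\square$

Let $S_v\subseteq\Omega$ be the set of elements incident to $v$, and let $C(\omega)$ be the set of clients incident to $\omega$. For heavy $v$, the set $S_v$ has measure $\lambda_v>1/4$. For each of its points $p_a=(\omega_a,\tau_a)$, a chain *uses* the two incidences $(v_a,\omega_a)$ and $(v_{a+1},\omega_a)$.

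**Lemma 8.** *Let $\gamma\ge0$ be a measurable function on $C\times\Omega$. Let $\gamma[v]$ be its sum, with multiplicity, over the incidences used by the chain of $v$. Then*
$$\sum_{v\ \mathrm{heavy}}\lambda_v\,\mathbb E\,\gamma[v]\le4\sum_v\int_{S_v}\gamma(v,\omega)\,d\omega.$$

**Proof.** We use the multivariate Mecke equation [19, Theorem 4.4]. For a Poisson process $\Pi$ with $\sigma$-finite intensity measure $\nu$ and a measurable function $\Psi\ge0$, it states that

$$\mathbb E\sum_{\substack{p_0,\dots,p_a\in\Pi\\ \text{distinct}}}\Psi(p_0,\dots,p_a,\Pi)=\int\mathbb E\,\Psi\big(p_0,\dots,p_a,\Pi\cup\{p_0,\dots,p_a\}\big)\,d\nu^{a+1}.$$

We regard the marks as part of the points.

Fix $a\ge0$, and consider a possible beginning $v_0,p_0,\dots,p_a,v_{a+1}$ of a chain. Put $\tau_{a+1}=0$ and $\delta_b=\tau_b-\tau_{b+1}$. This beginning requires $\delta_b>3$ for $b<a$. For every $b\le a$, it also requires that:

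- $v_b,v_{b+1}\in C(\omega_b)$, and $v_{b+1}$ is the leader of $p_b$;
- the region $S_{v_b}\times(\tau_{b+1},\tau_b)$ contains no point.

These regions are disjoint. By the Mecke equation, the density of this beginning is at most $\prod_{b=0}^ae^{-\lambda_{v_b}\delta_b}/|C(\omega_b)|$. We integrate over the gaps $\delta_b$, use $e^{-3\lambda_{v_b}}\le e^{-3/4}<1/2$, and multiply by $\lambda_{v_0}$. The resulting density on $(v_0,\omega_0,\dots,\omega_a,v_{a+1})$ is at most

$$2^{-a}\,\lambda_{v_0}\prod_{b=0}^a\frac{\mathbf 1\{v_b,v_{b+1}\in C(\omega_b)\}}{\lambda_{v_b}\,|C(\omega_b)|}.$$

Apart from the factor $2^{-a}$, this describes a Markov chain that starts with mass $\lambda_v$ at each heavy $v$. It moves from $v$ to a uniform $\omega\in S_v$, and from $\omega$ to a uniform member of $C(\omega)$. The first move puts density 1 on every incidence, and hence density $|C(\omega)|$ on $\omega$. The second move again puts density 1 on every incidence, and returns mass $\lambda_v$ to $v$. The same therefore holds for all later moves.

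Thus the two incidences at $p_a$ contribute at most $2\cdot2^{-a}\sum_v\int_{S_v}\gamma(v,\omega)\,d\omega$. Summing over $a$ proves the lemma. $\square$

**Proof of Theorem 6.** We bound the three costs separately.

**Facility cost.** If $i$ is used, then there is a point $((i,\theta),\tau)$ with $\theta<\max_vx(i,v)$ whose leader has no incident point before time $\tau-3$. Every leader is heavy. By the Mecke equation, the expected number of such points is at most

$$\max_vx(i,v)\int_0^\infty e^{-\max(\tau-3,0)/4}\,d\tau=7\max_vx(i,v)\le7\sum_j\max_vq_j(i,v).$$

**Connection cost.** By Lemma 7 and the triangle inequality,

$$\mathbb E\sum_jd(j,h(j))\le2\sum_{u,v}A(u,v)\,d(u,v)\le2\sum_u\sum_{i,v}q_u(i,v)\big(d(u,i)+d(i,v)\big).$$

Now take $\gamma(v,(i,\theta))=d(i,v)$, so that $d(v,\chi(v))\le\gamma[v]$. At most $2\lambda_v$ walks end at $v$ in expectation. By conditional independence and Lemma 8,

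$$\mathbb E\sum_jd\big(h(j),\chi(h(j))\big)\le8\sum_{i,v}Q(i,v)\,d(i,v).$$

The expected facility and connection costs of the round are therefore at most $10\sum_j\mathrm{serv}_j(q_j)$ in total.

**Switching cost.** In round 1, the switching cost $ng$ equals the movement cost of the proposals. Now consider two consecutive rounds, marking the second with primes, and put $\Delta=\sum_j\|q_j-q'_j\|_1$. Let $W$ be the set of clients that are heavy in exactly one of the two rounds. By the choice of $\beta$,

$$\mathbb E|W|\le4\sum_v|\lambda_v-\lambda_v'|\le4\Delta.$$

A client can switch only in one of the following three cases.

*Case 1: its two walks agree up to some client $u$ and then step to different clients.* Let $\alpha=A(u,\cdot)$, $\alpha'=A'(u,\cdot)$ and $\delta=\|\alpha-\alpha'\|_1/2$. If $\alpha_v,\alpha_v'>0$, the probability that both steps choose $v$ is

$$\Big(\sum_{v'}\max\{\alpha_{v'}/\alpha_v,\ \alpha'_{v'}/\alpha'_v\}\Big)^{-1}\ge\frac{\min(\alpha_v,\alpha_v')}{1+\delta}.$$

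So the steps agree with probability at least $(1-\delta)/(1+\delta)\ge1-\|\alpha-\alpha'\|_1$. By Lemma 7, this case accounts for at most $2\Delta$ clients in expectation.

*Case 2: its two walks agree until they enter a client $v\in W$.* In one of the two rounds, $v$ has load at most $1/2$. By Lemma 7, at most one walk of that round enters $v$ in expectation. This case accounts for at most $\mathbb E|W|\le4\Delta$ clients.

*Case 3: its two walks end at the same client $v$, but $\chi(v)\ne\chi'(v)$.* We claim that one of the two chains of $v$ uses an incidence that is absent in the other round. Suppose not, and suppose that both chains have reached $v_a$. Both $p_a$ and $p'_a$ are incident to $v_a$ in both rounds. Each is the earliest such point in its own round, so $p_a=p_a'$. The leaders coincide for the same reason. If one chain continues, its next point is incident to the leader in both rounds, so the other chain continues too. By induction, the chains are identical, a contradiction.

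Apply Lemma 8 in each of the two rounds, with $\gamma$ the indicator of the incidences absent in the other round. Summing over the clients that are heavy in both rounds, we obtain

$$\sum_v\min(\lambda_v,\lambda'_v)\Pr[\chi(v)\ne\chi'(v)\mid\beta]\le4\|x-x'\|_1.$$

By Lemma 7, the expected number of clients with both walks ending at $v$ is at most $2\min(\lambda_v,\lambda'_v)$. Each client in $W$ has load at most $1/2$ in one of the rounds, so

$$\|x-x'\|_1\le\|Q-Q'\|_1+|W|/2,$$

and the right side has expectation at most $3\Delta$. By conditional independence, this case accounts for at most $24\Delta$ clients.

Altogether, the expected switching cost is at most $30g\Delta$. Summing over the rounds proves the theorem. $\square$

We can now prove the two upper bounds of Section 2.

**Proof of Theorem 2.** Run Algorithm 1 and one copy of Algorithm 2 for each client, giving all copies the same scenarios. Round the resulting proposals $\hat q_j$ with Algorithm 3.

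Let $\phi^*$ be any policy. The proposals $q_j$ that Theorem 4 associates with $\phi^*$ satisfy the hypotheses of Theorem 5. By Theorems 6, 5 and 4, the expected cost of our solution is at most

$$30\sum_j\mathbb E[\mathrm{cost}_j(\hat q_j)]\le30(1+5200L)\sum_j\mathbb E[\mathrm{cost}_j(q_j)]\le2430(1+5200L)\,\mathbb E[\mathrm{cost}(\phi^*)].$$

Since $L\le1+\sqrt{6\ln m/K}$, taking the infimum over $\phi^*$ gives the ratio.

Algorithm 1 takes polynomial time, and a run of Track computes at most $T+R$ expired sets. Algorithm 3 generates its random variables only when they are needed. By Lemma 7, the walks of a round take at most $2n$ steps in expectation. The Poisson points are generated in order of time, at rate $mn$. The expected time until every heavy client has an incident point is $O(\log(n+1))$, and later points are not needed in that round. The expected running time is therefore polynomial. $\square$

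**Proof of Theorem 3.** Modify Algorithm 2 as follows. Set $R=\lfloor8H\rfloor+1$, omit Steps 1–3, and perform Step 4 from round $s$ onward with the run $\mathrm{Track}(\pi^s,\sigma,s)$.

Let $q_j$ be the proposals associated with an optimal offline solution. Since $\mathrm{KL}(q_j^s\|\pi^s)\le H<R/8$, Lemma 5 shows that the run cannot fail for $q_j^s$. As at the end of the proof of Lemma 6, every epoch is then paid. Hence there are at most $5\,\mathrm{cost}_j(q_j)/g$ epochs. Apart from greedy service costs, each costs at most $(8R+2)g$. Theorems 4 and 6 now give the ratio $O(\log m)$.

For the second claim we use a standard doubling combination (see, e.g., [20]). Simulate this algorithm and that of Theorem 2. Define the *level* of either algorithm in round $t$ as $\lfloor\log_2(y/(ng))\rfloor$, where $y\ge ng$ is its cost up to and including round $t$. In each round, follow the algorithm of smaller level, breaking ties in a fixed way.

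While the smaller level equals $\ell$, we change algorithms at most twice, at an extra cost of at most $ng$ each time. During these rounds, we also pay at most $2^{\ell+1}ng$ for following each of the two algorithms. Summing over $\ell$ shows that our cost is at most 12 times the smaller of their costs, for every outcome. $\square$

## 7. Discussion

We determined, up to a constant factor, how well the optimal online policy for Dynamic Facility Location can be approximated from $K$ scenarios per round. The ratio depends on neither the number of clients nor the number of rounds. With one client and free facilities, the problem is the uniform metrical task system on $m$ points, so the same tight bound holds for that problem. Theorems 4 and 6 make no probabilistic assumption about the input, and may be useful in other models of partial information.

Our constant is of the order of $10^7$, and we have not tried to reduce it. It would be interesting to know whether a simulator allows a ratio close to that of the offline problem. Other open directions are switching costs that depend on the client or on the two facilities, and facilities with capacities.
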